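# Stochastic Complexity of Quantum Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, through the constant term, the minimax regret of models of stationary quantum Markov sources (finitely correlated states). Regret is measured by the max-relative entropy, which for classical sources is the worst case pointwise regret. For a semialgebraic model with $d$ identifiable parameters we obtain $(d/2)\log(n/2\pi)+\log C_J+o(1)$, where $C_J$ is a Jeffreys integral formed from the D-optimal Holevo covariance. The formula is proved in four cases: compact models of mixing sources; models with classical memory whose generic member is mixing; all sources whose memory is no larger than one letter; and all purely generated sources with a given memory size. The last three cases include sources that mix arbitrarily slowly or not at all. Some condition on the model is necessary: for each $d\ge3$ there is a model, mixing except for one source, whose regret is at least $(d-1-o(1))\log n$.**

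***Index Terms*—Finitely correlated states, Holevo bound, Jeffreys prior, minimax regret, stochastic complexity, universal source coding.**

## I. Introduction

The stochastic complexity of a model is the codelength with the least worst case regret [2], [3]. For regular $d$-parameter models this regret is

$$\frac d2\log\frac n{2\pi}+\log\int\sqrt{\det J(\theta)}\,d\theta+o(1),\tag{1}$$

where $J$ is the Fisher information. General results [3], [6] keep the maximum likelihood estimate in a compact interior set. That restriction was removed for memoryless sources by Xie and Barron [4], and for Markov chains by Jacquet and Szpankowski [5] and by Takeuchi, Kawabata, and Barron [1]. The last paper separates two issues: how memory enters the Jeffreys prior, and why the boundary of the model, where a chain may cease to mix, costs nothing.

We take up both issues for sources whose letters and memory are quantum systems [7]. A code is then a density operator $Q$ on $n$ letters. Its regret against a source $\rho^n$ is the least $r$ such that $\rho^n\le e^rQ$ [8]. Thus, whatever measurement is made and whatever outcome occurs, $Q$ loses at most $r$ nats to $\rho^n$. The optimal factor $e^r$ also measures how many members of the model one measurement can distinguish [9]. Operator inequalities of this form underlie the postselection technique [10].

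For the class of all memoryless quantum sources, polynomial factors are given in [10]–[12]. The expected redundancy of that class was studied by Krattenthaler and Slater [13] and Hayashi [11]; see [14] for a known spectrum. These works use permutation symmetry, which sources with memory lack. Purely generated Markov sources span a space of polynomial dimension [15], so their regret is $O(\log n)$. Local asymptotic normality is known for them under primitivity or irreducibility [16], [17]. We know of no evaluation of the constant term of the regret for quantum sources with memory, or for general memoryless submodels.

There are three obstacles. First, a mixed source with memory has no chain rule for likelihoods, and discarding its environment loses information in a way that the theory of pure outputs does not describe. Second, Bayes mixtures can miss even the leading term (Example 3). Third, a slowly mixing quantum memory can make parameters estimable at a rate near $1/n$ [18], so the boundary may dominate the interior.

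To summarize, 1) we identify the density that replaces $\sqrt{\det J}$; 2) we show that the resulting formula is a lower bound for every model considered; 3) we prove that it is attained in four cases, three of which include the nonmixing boundary; and 4) we show that without a condition on the model the leading coefficient can nearly double. The complete model of mixed sources is treated only when the memory is no larger than one letter.

## II. Preliminaries

Logarithms are natural. The letter $C$ denotes constants independent of $n$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace, and Hilbert–Schmidt norms.

*Sources.* Fix a letter space $\mathbb C^m$, an environment $\mathbb C^\nu$, and a memory $\mathbb C^k$. Write an isometry $W:\mathbb C^k\to\mathbb C^m\otimes\mathbb C^\nu\otimes\mathbb C^k$ as $\sum_a|a\rangle\otimes W_a$, where $|a\rangle$ runs over an orthonormal basis of $\mathbb C^m\otimes\mathbb C^\nu$. Put

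$$T(\alpha)=\sum_aW_a\alpha W_a^\dagger,\qquad W^{(n)}=\sum_{a_1,\dots,a_n}|a_1\cdots a_n\rangle\otimes W_{a_n}\cdots W_{a_1}.$$

A *generator* is a pair $(W,\tau)$, where $\tau$ is a density operator with $T(\tau)=\tau$. Its *source* is the sequence of states $\rho^n$ obtained from $W^{(n)}\tau W^{(n)\dagger}$ by tracing out the environments and the memory.

A generator is *mixing* if $T^g(\alpha)\to0$ for every traceless $\alpha$. On a compact set of mixing generators, $\|T^g(\alpha)\|_1\le C\zeta^g\|\alpha\|_1$ for such $\alpha$, with some $\zeta<1$. The source is *purely generated* if $\nu=1$. The memory is *classical* if $W|s\rangle\in\mathbb C^m\otimes E_s\otimes\mathbb C^k$ for fixed orthogonal subspaces $E_1,\dots,E_k$ of the environment. This covers Markov and hidden Markov chains with classical or quantum letters.

*Regret.* For a set $\mathcal A$ of sources define

$$S_n(\mathcal A)=\min\{\operatorname{tr}\Omega:\ \Omega\ge\rho^n\text{ for all }\rho\in\mathcal A\}.$$

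The minimax regret is $\bar r_n(\mathcal A)=\log S_n(\mathcal A)$. For diagonal sources, $S_n$ is Shtar'kov's sum of maximized likelihoods. Note that $S_n(\mathcal A\cup\mathcal A')\le S_n(\mathcal A)+S_n(\mathcal A')$.

*Models.* A *model* $\mathcal S$ is the set of sources of a semialgebraic set $\mathcal G$ of generators. A source is determined by $\rho^{L_0}$ with $L_0=2k^2$, because it has a linear representation of dimension $k^2$ [19]. Dimensions of sets of sources refer to this marginal. Let $d$ be the dimension of the set of sources that have a mixing generator in $\mathcal G$. We always assume $d\ge1$.

Besides smooth stratification, we use two standard facts.

- **(S1)** One can choose semialgebraically a point in each nonempty fiber of a semialgebraic map, also in a family with parameters [20].
- **(S2)** A semialgebraic set of dimension at most $p$ in a ball of radius $t$ is covered by $C(t/s)^p$ balls of radius $s\le t$ centered in the set. Here $C$ depends only on the number of variables and on the number and degrees of the defining polynomials [21].

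Let $\Sigma\subset\mathcal G$ be a semialgebraic set containing exactly one mixing generator for each source that has one. Stratify its closure so that $W$ and $\tau^{1/2}$ are smooth, $\tau$ has constant rank, and $\theta\mapsto\rho_\theta^{L_0}$ is an immersion on each $d$-dimensional cell of $\Sigma$. Each such cell has coordinates $\theta\in\mathbb R^d$. Their union is the *interior* $\Theta$. The set $\mathcal N=\overline\Sigma\setminus\Theta$ is compact and has dimension less than $d$.

*Information.* Hermitian operators $X=(X_1,\dots,X_d)$ are *locally unbiased* for $\rho_\theta^n$ if

$$\operatorname{tr}\rho_\theta^nX_i=0,\qquad\operatorname{tr}(X_i\,\partial_l\rho_\theta^n)=\delta_{il}.$$

Following Holevo [22], put $Z(X)_{il}=\operatorname{tr}\rho_\theta^nX_iX_l$. Let $\mathcal Z_n(\theta)$ be the set of Hermitian matrices that dominate $nZ(X)$ for some locally unbiased $X$. It is closed and convex, and it is nonempty for $n\ge L_0$. Define

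$$v_n(\theta)=\min\{\det V:\ V\in\mathcal Z_n(\theta),\ V\text{ real}\},$$

$$j(\theta)=\lim_{n\to\infty}v_n(\theta)^{-1/2},\qquad C_J=\int_\Theta j(\theta)\,d\theta.\tag{2}$$

Minimizing the determinant is the D-optimality criterion of experimental design [23]. Lemma 3 shows that the limit exists and is positive. The measure $j\,d\theta$ depends only on the sources, and not on the coordinates.

## III. Results

### A. Minimax Regret

*Theorem 1:* Suppose that one of the following holds.

- **(A)** $\mathcal G$ is compact and all its generators are mixing.
- **(B)** The memory is classical, and the sources with no mixing generator in $\mathcal G$ form a set of dimension less than $d$.
- **(C)** $\mathcal G$ consists of all generators with $\nu=mk^2$, where $m\ge2$ and $k\le m$. Then $d=(m^2-1)k^4$.
- **(D)** $\mathcal G$ consists of all generators with $\nu=1$, where $m\ge2$ and $k$ is arbitrary. Then $d=2(m-1)k^2$.

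Then $0<C_J<\infty$ and

$$\bar r_n(\mathcal S)=\frac d2\log\frac n{2\pi}+\log C_J+o(1).\tag{3}$$

An environment of dimension $mk^2$ realizes every channel from the memory to a letter and the memory. So (C) is the model of all stationary sources with these letter and memory sizes.

The proof is in Section V. Its idea is as follows. Sums of observables on separate blocks come arbitrarily close to the optimum in (2). Near optimality forces them to solve, approximately, a linear differential equation for $\rho_\theta^n$. Integrating that equation represents the local model as the image of a family of Gaussian pure states. The square root of their Gram kernel then gives a dominating operator. Near the boundary we show that the loss from slow mixing is outweighed by the small size of the set on which it occurs.

### B. Lower Bounds

*Theorem 2:* For every model, with $C_J=\infty$ allowed,

$$\liminf_{n\to\infty}\,(2\pi/n)^{d/2}S_n(\mathcal S)\ge C_J.$$

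The next theorem shows that the word "classical" cannot be removed from (B).

*Theorem 3:* For every $d\ge3$ there is a compact model of dimension $d$, in which all sources but one have a mixing generator, such that

$$\bar r_n(\mathcal S)\ge(d-1)\log\frac n{\log n}-C.$$

### C. Examples

*Example 1:* Let the sources be diagonal. Replacing $X$ by its diagonal part preserves local unbiasedness and decreases $Z(X)$. By the Cramér–Rao inequality, $j$ is the limiting square root of the determinant of the Fisher information per letter. For stationary Markov chains of fixed order, (3) therefore takes the value found in [1] for a fixed initial context.

*Example 2:* For memoryless sources, projection of $X$ onto sums of one-letter observables shows that $\mathcal Z_n=\mathcal Z_1$. For qubits in Bloch coordinates, at the point $(0,0,r)$,

$$Z=\begin{pmatrix}1&ir&0\\-ir&1&0\\0&0&1-r^2\end{pmatrix},\qquad j=\frac1{(1+r)\sqrt{1-r^2}}.$$

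Hence $C_J=2\pi(4-\pi)$ and $S_n\sim(4-\pi)n^{3/2}/\sqrt{2\pi}$.

*Example 3:* For the memoryless pure sources $(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$ we have $j=1$, so $\bar r_n=\frac12\log(2\pi n)+o(1)$. Suppose that a Bayes mixture $Q$ of these sources has regret at most $r$. Then the support of $Q$ contains all the $n$-letter vectors $\psi_\theta$, and $\langle\psi_\theta,Q^{-1}\psi_\theta\rangle\le e^r$. Averaging over the prior gives $e^r\ge\operatorname{rank}Q=n+1$. Thus, in contrast with [1], no modification of the prior attains the minimax value.

## IV. Local Estimates

### A. Domination of Nearby Sources

The decomposition (4) below separates changes of the memory basis from the other directions, as in [16].

*Lemma 1:* Fix $c_0>0$. Let $W_0$ be an isometry and put $T_0^*(G)=W_0^\dagger(I\otimes G)W_0$. Consider the generators $(W_0+E,\tau)$ for which

$$W_0^\dagger E=G-T_0^*(G)+cI+\Delta,\tag{4}$$

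where $\|E\|,\|G\|,|c|\le c_0/\sqrt n$ and $\|\Delta\|\le c_0/n$. There is an operator $\omega$ with $\operatorname{tr}\omega\le C$ such that $\rho^n\le\omega$ for all of them.

Moreover, put $z=(\sqrt n(I-W_0W_0^\dagger)E,\sqrt nG,\sqrt nc,n\Delta)$. If the values of $(z,\tau)$ for two such generators differ by at most $\delta\le1$, then $\rho^n\le\rho'^n+C\delta\omega$. The constants depend only on $c_0,m,\nu,k$.

*Proof:* Regard $z$ as a free complex vector. Through (4) it determines $W=W_0+E$, which need not be an isometry. Put $W'=e^{-c}(I\otimes e^G)We^{-G}$. For bounded $z$,

$$W_0^\dagger W'=I+O(1/n),\qquad(I-W_0W_0^\dagger)W'=O(n^{-1/2}).$$

Hence $\|W'\|^2\le1+C/n$. The intermediate factors $e^{\pm G}$ cancel in $W'^{(n)}$. Therefore the entire function $F(z)=e^{-nc}W^{(n)}$ is bounded on bounded sets, uniformly in $n$.

Rescale $z$ so that the generators in question lie in the unit polydisc. Expand $F=\sum_\alpha z^\alpha F_\alpha$ and put $\omega_0=\sum_\alpha4^{|\alpha|}F_\alpha F_\alpha^\dagger$. Parseval's identity on the torus of radius 2 gives $\operatorname{tr}\omega_0\le C$. By the Cauchy–Schwarz inequality,

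$$F(z)F(z)^\dagger\le C\omega_0,\qquad(F(z)-F(z'))(F(z)-F(z'))^\dagger\le C\delta^2\omega_0.$$

Using $(x+y)(x+y)^\dagger\le(1+\delta)xx^\dagger+(1+\delta^{-1})yy^\dagger$, we obtain

$$F(z)\tau F(z)^\dagger\le F(z')\tau'F(z')^\dagger+C\delta\omega_0.$$

For an isometry, $W_0^\dagger E+E^\dagger W_0=-E^\dagger E$. Taking the expectation of (4) in a stationary state $\tau_0$ of $W_0$ gives

$$2n\operatorname{Re}c=-n\operatorname{tr}\tau_0(E^\dagger E+\Delta+\Delta^\dagger).\tag{5}$$

Thus $|e^{nc}|^2$ is bounded and Lipschitz in $z$. Multiply by this scalar and take partial traces. ∎

Define

$$\beta(W)^2=\min_{\|y\|_2=1}\sum_a|\operatorname{tr}y^\dagger W_a|^2.$$

The map $T-\beta^2\operatorname{tr}(\cdot)I$ is completely positive. Hence $T$ contracts traceless Hermitian operators by the factor $1-k\beta^2$ in trace norm.

*Lemma 2:* Let $\mathcal A$ be a set of sources whose isometries lie within $n^{-1/2}$ of an isometry $W_0$. Then:

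1. $S_n(\mathcal A)\le C$ if $W_0$ ranges over a compact set of mixing isometries.
2. $S_n(\mathcal A)\le C$ if $W_0$ and these isometries have classical memory.
3. $S_n(\mathcal A)\le Cn^{(k^2-1)/2}$ always.
4. $S_n(\mathcal A)\le C\beta(W_0)^{-2(k^2-1)}$ if $\beta(W_0)>0$.

*Proof:* For mixing $W_0$, the equation $Y=G-T_0^*(G)+cI$ has the solution

$$c=\operatorname{tr}\tau_0Y,\qquad G=\sum_{t\ge0}T_0^{*t}(Y-cI).\tag{6}$$

This gives (4) with $\Delta=0$ and proves item 1.

With classical memory, $W_0^\dagger W$ is diagonal. Changing the phases of the columns of $W$ is a unitary operation on the environment. We may thus make the diagonal positive, and then $W_0^\dagger W=I+O(1/n)$. This proves item 2.

In general, $W_0^\dagger W=I+iH+O(1/n)$ with $H$ Hermitian and $\|H\|\le n^{-1/2}$. Approximate the traceless part of $H$ by a point $H_l$ of a grid of mesh $s$, and use $\tilde W_l=W_0e^{iH_l}$ as the base point. Then

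$$\tilde W_l^\dagger W=I+i(H-H_l)+O(1/n).$$

If $s=1/n$, (4) holds with $G=0$. If $s=\beta(W_0)^2/\sqrt n$, then (6) gives $\|G\|\le C/\sqrt n$, because $\beta(\tilde W_l)=\beta(W_0)$. Counting grid points in dimension $k^2-1$ proves items 3 and 4. ∎

We also need a derivative bound. Take $W_0=W_\theta$ and use (6). The purification $e^{n\operatorname{Re}c}F(z)\tau^{1/2}$ has derivative $O(\sqrt n)$ at $\theta$, by Cauchy's estimate and (5). Hence, uniformly on compact subsets of $\Theta$,

$$|\operatorname{tr}(Y\partial_i\rho_\theta^n)|\le C\sqrt n\,(\operatorname{tr}\rho_\theta^nY^2)^{1/2}\quad\text{for Hermitian }Y.\tag{7}$$

In particular $\|\partial_i\rho_\theta^n\|_1\le C\sqrt n$, and every real $V\in\mathcal Z_n(\theta)$ satisfies $V\ge I/C$. So the minimum defining $v_n$ is attained.

### B. Block Statistics

Cut the letters into $N=\lfloor n/\ell\rfloor$ consecutive blocks of a fixed length $\ell$. A *block statistic* is an operator $(\sqrt n/N)\sum_{r=1}^Na_r$, where $a_r$ is a copy of a fixed operator $a$ on block $r$. For $K\ge0$ put

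$$q_n(K,\theta)=\inf\{\operatorname{tr}KZ:Z\in\mathcal Z_n(\theta)\}.$$

*Lemma 3:* Fix $\epsilon>0$ and a compact subset of $\Theta$. For all large $L$ and all $\theta$ in this subset, $(1+\epsilon)\mathcal Z_L(\theta)\subset\mathcal Z_n(\theta)$ when $n$ is large. The inclusion is realized by locally unbiased $X$ for which $\sqrt nX$ is a tuple of block statistics.

Consequently $j$ and $q=\lim q_n$ exist and are measurable, $j$ is positive and locally bounded, and on the compact subset

$$q_n(K,\theta)\ge q(K,\theta)/(1+\epsilon)\quad\text{for all large }n.\tag{8}$$

*Proof:* Let $X$ be locally unbiased for $\rho_\theta^L$. Let $a$ be a complex linear combination of its components, and put $s^2=\operatorname{tr}\rho_\theta^La^\dagger a$. Let $\Pi$ be the support projection of $\tau$.

Let $\alpha$ be the partial trace of $(a\otimes I)W^{(L)}\tau W^{(L)\dagger}$ onto the memory. It is traceless, it is supported on $\Pi$, and $\|\alpha\|_1\le s$. The operator $b=W^{(L)\dagger}(a\otimes I)W^{(L)}$ satisfies $\|b\tau^{1/2}\|_2\le s$, so $\|\Pi b\Pi\|\le Cs$. Replacing $a$ by $a^\dagger$ replaces $\alpha$ and $b$ by their adjoints.

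Since $T$ preserves support on $\Pi$, copies of $a$ and $a^\dagger$ separated by $g$ letters have covariance at most $C\zeta^gs^2$ in modulus, in either order. The constant does not depend on $L$.

Now place copies of $X$ in blocks of length $L+g$, where $g=\lceil\sqrt L\rceil$. Their average $\bar X$ is locally unbiased, and

$$nZ(\bar X)\le\frac n{NL}(1+C\zeta^g)\,LZ(X).$$

This proves the inclusion. It follows that $\limsup_nv_n\le(1+\epsilon)^dv_L$ and $\limsup_nq_n\le(1+\epsilon)q_L$ for all large $L$. Thus the limits exist and (8) holds. The functions $v_n$ and $q_n$ are semialgebraic in $\theta$, and (7) bounds $j$. ∎

The next lemma is the usual central limit theorem for such chains; compare [16].

*Lemma 4:* Let $b_1,\dots,b_p$ be block statistics with a common block length, centered under $\rho_\theta^n$. The limits $c_\theta(b_i,b_l)=\lim_n\operatorname{tr}\rho_\theta^nb_ib_l$ exist and are continuous in $\theta$, and

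$$\operatorname{tr}\rho_\theta^ne^{b_1}\cdots e^{b_p}\to\exp\Big(\frac12\sum_ic_\theta(b_i,b_i)+\sum_{i<l}c_\theta(b_i,b_l)\Big).\tag{9}$$

Convergence is uniform for $\theta$ in compact sets and for bounded block operators.

*Proof:* The product $\prod_ie^{z_ib_i}$ equals $O^{\otimes N}$, where $O$ is analytic in $z\sqrt n/N$. Its expectation is $\operatorname{tr}T_O^N(\tau)$, where $T_O$ is the $\ell$-step transition map with $O$ inserted on the letters.

At $O=I$ the eigenvalue 1 is simple and dominant. By analytic perturbation, the expectation is $\lambda(O)^N(1+o(1))+o(1)$ with $\lambda$ analytic. Centering removes the linear term of $\log\lambda$. So $N\log\lambda$ converges to a quadratic form in $z$, uniformly on bounded complex sets, and the coefficients are continuous in $\theta$. Second derivatives at $z=0$ converge as well, and they identify the coefficients. ∎

## V. Proof of Theorem 1

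### A. The Local Model

We first pass to the dual of the optimization in (2). For convex and dual formulations of Holevo's bound, see [24], [25].

*Lemma 5:* Fix $\theta_0\in\Theta$. After a linear change of coordinates, $j(\theta_0)=1$ and the following exist for every $\epsilon\in(0,1)$:

1. Hermitian block statistics $X$ such that $X/\sqrt n$ is locally unbiased at $\theta_0$, with limiting covariance $Z\le(1+\epsilon)I$.
2. A Hermitian matrix $K>0$ with $\operatorname{Re}K=I$ and $q(K,\theta_0)\ge d/(1+\epsilon)$.

Here and below, real and imaginary parts of $d\times d$ matrices are taken entrywise.

*Proof:* Let $V_L$ attain $v_L(\theta_0)$. These matrices are bounded below and have bounded determinants, so a subsequence converges. Choose coordinates in which its limit is $I$. Lemma 3 gives item 1.

By first order optimality on a convex set, $\operatorname{tr}V_L^{-1}V\ge d$ for all real $V\in\mathcal Z_L$. Hence $\mathcal Z_L$ is disjoint from the open convex set

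$$\{Z:\ Z<V\text{ for some real symmetric }V\text{ with }\operatorname{tr}V_L^{-1}V<d\}.$$

Separate the two sets by a nonzero Hermitian matrix $K_L$. Since $\mathcal Z_L$ is closed upward, $K_L\ge0$. The functional $\operatorname{tr}K_LV$ is bounded above on a half space of real matrices, so $\operatorname{Re}K_L$ is a positive multiple of $V_L^{-1}$. Normalize it to be $V_L^{-1}$. Then $q_L(K_L,\theta_0)\ge d$.

Along a further subsequence $K_L\to K_*$. Eventually $K_*+\epsilon I\ge K_L$, so $q(K_*+\epsilon I,\theta_0)\ge d$. Take $K=(K_*+\epsilon I)/(1+\epsilon)$. ∎

*Lemma 6:* Let a smooth family of states satisfy $\|\partial_i\rho\|_1\le C_0$ at some point. Let $K\ge0$, $\operatorname{Re}K=I$, and $0<\epsilon\le1$. Suppose that every locally unbiased $X'$ has $\operatorname{tr}KZ(X')\ge d-\epsilon$, and that $X$ is locally unbiased with $Z(X)\le(1+\epsilon)I$. Put $Y_i=\frac12\sum_lK_{li}X_l$. Then

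$$\|\partial_i\rho-Y_i\rho-\rho Y_i^\dagger\|_1\le C\sqrt\epsilon,$$

where $C$ depends only on $C_0$ and $d$.

*Proof:* On Hermitian tuples define the positive semidefinite symmetric form

$$(X',X'')=\operatorname{Re}\sum_{i,l}K_{li}\operatorname{tr}\rho X_i'X_l''.$$

Let $X'$ be any Hermitian tuple with $\|X_i'\|\le1$, and put $M_{il}=\operatorname{tr}(X_i'\partial_l\rho)$. The tuple $X''=X'-\operatorname{tr}\rho X'-MX$ satisfies $(X'',X'')\le C$, and $X+sX''$ is locally unbiased for every real $s$. Thus

$$d-\epsilon\le(1+\epsilon)d+2s(X'',X)+Cs^2.$$

It follows that $|(X'',X)|\le C\sqrt\epsilon$.

The matrix $\Lambda=(1+\epsilon)I-Z(X)$ is nonnegative and $\operatorname{tr}K\Lambda\le(d+1)\epsilon$. Hence $\|\Lambda K\|\le C\sqrt\epsilon$, and

$$(MX,X)=\operatorname{Re}\operatorname{tr}(MZ(X)K)=\operatorname{tr}M+O(\sqrt\epsilon).$$

Therefore $|(X',X)-\operatorname{tr}M|\le C\sqrt\epsilon$. Since

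$$\operatorname{tr}M-(X',X)=\sum_i\operatorname{tr}X_i'(\partial_i\rho-Y_i\rho-\rho Y_i^\dagger),$$

the claim follows by duality of the norms. ∎

Let $\mathsf C=[-1/2,1/2]^d$.

*Lemma 7:* For almost every $\theta_0\in\Theta$, with $R$ running over the integers,

$$\limsup_{R\to\infty}\ \limsup_{n\to\infty}\ R^{-d}S_n(\theta_0+R\mathsf C/\sqrt n)\le(2\pi)^{-d/2}j(\theta_0).\tag{10}$$

*Proof:* Almost every $\theta_0$ is a point of approximate continuity of $q(K',\cdot)$ for all $K'$ in a countable dense set of positive definite matrices. Fix such a point and use the coordinates of Lemma 5. The cube $\mathsf C$ becomes a parallelepiped, still denoted $\mathsf C$, whose volume is the original $j(\theta_0)$.

Write $\rho_u=\rho^n_{\theta_0+u/\sqrt n}$. Fix $R$, a small $\delta$ with $1/\delta$ an integer, and a small $\epsilon$. Take $X$, $Z$, and $K=I+iB$ from Lemma 5. The matrix $B$ is real and antisymmetric, with $\|B\|\le1$. Below, $C$ and $C_R$ do not depend on $\epsilon$, and $o(1)$ refers to $n\to\infty$ with everything else fixed.

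*Step 1 (a finite set of points).* Choose $K'$ in the countable set with $(1-\epsilon)K\le K'\le K$. By approximate continuity and (8), the set

$$U_n=\{u\in R\mathsf C:\ q_n(K,\theta_0+u/\sqrt n)<d-5d\epsilon\}$$

has measure tending to zero. Hence

$$\int_{R\mathsf C}\int_0^11_{U_n}(su)\,ds\,du\le\int_0^1\min\{|R\mathsf C|,s^{-d}|U_n|\}\,ds\to0.$$

Divide $R\mathsf C$ into $(R/\delta)^d$ translates of $\delta\mathsf C$. In each, choose a point $u$ with $\int_0^11_{U_n}(su)\,ds=o(1)$. Call the set of chosen points $\mathcal U$. Applying Lemma 1 and (6) on each of the $R^d$ translates of $\mathsf C$ gives

$$S_n(\theta_0+R\mathsf C/\sqrt n)\le S_n(\theta_0+\mathcal U/\sqrt n)+C\delta R^d.\tag{11}$$

*Step 2 (a differential equation).* Uniformly for bounded $w$, the mean of $X$ under $\rho_w$ is $w+o(1)$, its derivative in $w$ is $I+o(1)$, and its covariance is $Z+o(1)$. Thus $X-w$ differs by $o(1)$ in mean square from a locally unbiased tuple for the parameter $w$. For $w\notin U_n$, Lemma 6 applies with $5d\epsilon$ in place of $\epsilon$. On $U_n$ the error in its conclusion is still bounded, by (7).

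Fix $u\in\mathcal U$, and put $A=\frac12u\cdot X$ and $H=\frac12(Bu)\cdot X$. We obtain

$$\frac d{ds}\rho_{su}=A\rho_{su}+\rho_{su}A+i[H,\rho_{su}]-s|u|^2\rho_{su}+r_s,\tag{12}$$

where $\int_0^1\|r_s\|_1ds\le C_R\sqrt\epsilon+o(1)$.

The operator $D=-i[H,A]$ is an average of bounded block operators. It converges in mean square to a constant $\kappa$, and $|\kappa|\le C_R$ because $Z\le2I$. Also $\|[H,D]\|=O(n^{-1/2})$. Therefore

$$e^{-isH}Ae^{isH}=A+sD+O(n^{-1/2}),\qquad e^{-isH}De^{isH}=D+O(n^{-1/2})$$

in operator norm for $|s|\le1$. So $\sigma_s=e^{-isH}\rho_{su}e^{isH}$ satisfies

$$\frac d{ds}\sigma_s=A\sigma_s+\sigma_sA-s(|u|^2-2\kappa)\sigma_s+r_s',\tag{13}$$

with the same bound on $r'_s$. The same two expansions give $\operatorname{tr}\sigma_1A^2\le C_R+o(1)$.

Let $\Pi$ be the spectral projection of $A$ on $[-\lambda,\lambda]$. Compression of (13) by $\Pi$ gives a linear equation with bounded coefficients. With $b=|u|^2/2-\kappa$, variation of constants yields

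$$\|\Pi(\sigma_1-e^{-b}e^A\rho_0e^A)\Pi\|_1\le C_Re^{2\lambda}\sqrt\epsilon+o(1).$$

By Lemma 4, $\operatorname{tr}\rho_0(1+A^2)e^{2A}\le C_R+o(1)$. Chebyshev's inequality and the Cauchy–Schwarz inequality show that removing $\Pi$ costs at most $C_R/\lambda+o(1)$. Choose $\lambda=\frac18\log(1/\epsilon)$.

Let $\Psi$ purify $\rho_0$, and let $\Phi_u$ be the unit vector proportional to $e^{iH}e^A\Psi$. Since $\rho_u$ has trace one, normalization at most doubles the error. Writing $\operatorname{tr}'$ for the trace over the purifying system, we have proved

$$\|\rho_u-\operatorname{tr}'\Phi_u\Phi_u^\dagger\|_1\le\eta+o(1)\qquad(u\in\mathcal U),\tag{14}$$

where $\eta=\eta(R,\epsilon)\to0$ as $\epsilon\to0$. Related two-sided likelihood ratios are used in [26].

*Step 3 (Gaussian domination).* For $\Gamma\ge0$ define the positive definite kernel

$$\mathcal K_\Gamma(u,w)=\exp\big(\tfrac14u^t\Gamma w-\tfrac18u^t\Gamma u-\tfrac18w^t\Gamma w\big).$$

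Note that $\mathcal K_\Gamma\mathcal K_{\Gamma'}=\mathcal K_{\Gamma+\Gamma'}$. Since $A+iH=\frac12(Ku)\cdot X$, (9) shows that, with suitable phases,

$$\langle\Phi_u,\Phi_w\rangle=\mathcal K_{KZK}(u,w)+o(1).$$

Tensor the $\Phi_u$ with unit vectors whose Gram kernel is $\mathcal K_\Gamma$, where $\Gamma=(1+\epsilon)K^2-KZK\ge0$. The products have Gram kernel $\mathcal K_{(1+\epsilon)K^2}+o(1)$.

We next take an explicit square root, as in the square-root measurement [27]. Put $c_d=(2\pi)^{-d/4}$ and

$$\mathcal L(y,u)=c_d\mathcal K_{2K}(y,u)=c_d\exp\big(-\tfrac14|y-u|^2+\tfrac i2y^tBu\big).$$

Let $\phi_u=\mathcal L(\cdot,u)\in L^2(\mathbb R^d)$. A Gaussian integration gives

$$\langle\phi_u,\phi_w\rangle=\exp\big(-\tfrac18|u-w|^2-\tfrac18|B(u-w)|^2+\tfrac i2u^tBw\big)=\mathcal K_{K^2}(u,w).$$

Two finite families of vectors with close Gram matrices are close up to an isometry, as one sees by taking square roots of the matrices. Put $u'=\sqrt{1+\epsilon}\,u$. By (14), an isometry followed by a partial trace gives a channel $\mathcal E$ with

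$$\|\rho_u-\mathcal E(\phi_{u'}\phi_{u'}^\dagger)\|_1\le\eta+o(1)\qquad(u\in\mathcal U).$$

The kernel $\mathcal L$ is positive definite with diagonal $c_d$. The Cauchy–Schwarz inequality for it reads $\phi_w\phi_w^\dagger\le c_d\mathcal L$ for every $w$.

Let $\mathsf D$ be the $\sqrt R$-neighborhood of $\sqrt{1+\epsilon}\,R\mathsf C$. The function $|\phi_w|^2$ is a standard normal density centered at $w$. So restriction to $\mathsf D$ changes $\phi_{u'}\phi_{u'}^\dagger$ by at most $Ce^{-R/4}$ in trace norm. The operator $\Omega=\mathcal E(c_d1_{\mathsf D}\mathcal L1_{\mathsf D})$ has trace $c_d^2|\mathsf D|$ and dominates the images of the restricted operators. Add to $\Omega$ the positive part of the error at each point of $\mathcal U$. This gives

$$S_n(\theta_0+\mathcal U/\sqrt n)\le(2\pi)^{-d/2}|\mathsf D|+(R/\delta)^d\big(\eta+Ce^{-R/4}+o(1)\big).$$

Insert this in (11) and divide by $R^d$. Letting $n\to\infty$, $\epsilon\to0$, $R\to\infty$, and $\delta\to0$, in that order, proves (10). ∎

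### B. Proof of Theorem 1

Let $\Theta_\delta$ be the compact set of points of $\Theta$ at distance at least $\delta$ from $\mathcal N$.

*Part I (interior points):* In each cell, cover $\Theta_\delta$ by a grid of cubes of side $R/\sqrt n$, and average over translations of the grid. Subadditivity gives

$$S_n(\Theta_\delta)\le n^{d/2}\int R^{-d}S_n(\theta+R\mathsf C/\sqrt n)\,d\theta,$$

where the integral is over the centers of cubes that meet $\Theta_\delta$. By Lemma 2, the integrand is bounded for large $n$ by a constant independent of $R$. Apply the reverse Fatou lemma in $n$ and then in $R$. Lemma 7 gives

$$\limsup_n\,(2\pi/n)^{d/2}S_n(\Theta_\delta)\le\int_{\Theta_\delta}j\,d\theta<\infty.\tag{15}$$

*Part II (near boundaries):* We show that for every $\epsilon>0$ there is a $\delta>0$ with

$$S_n(\mathcal S\setminus\Theta_\delta)\le\epsilon n^{d/2}\quad\text{for large }n.\tag{16}$$

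By (S2) applied to $\mathcal N$, the set $\Sigma\setminus\Theta_\delta$ is covered by $C\delta^{1-d}$ balls of radius $2\delta$. A second application covers it by $C\delta n^{d/2}$ balls of radius $n^{-1/2}$.

In case (A), item 1 of Lemma 2 now gives (16). In case (B) use item 2. There the sources without a mixing generator need only $Cn^{(d-1)/2}$ further balls, by (S1) and (S2).

In cases (C) and (D), it suffices to find a compact set $\mathcal G'$ of mixing generators such that the sources generated by $\mathcal G\setminus\mathcal G'$ have $S_n\le\epsilon n^{d/2}/2$. The remaining points lie in $(\Sigma\setminus\Theta_\delta)\cap\mathcal G'$, and the argument for (A) applies to them.

*Case (C).* If $k=1$, case (A) applies, so let $k\ge2$. Each isometry defines a channel from the memory to a letter and the memory. Isometries with the same channel differ by a unitary on the environment. By (S1), choose a set $\mathcal B$ with one isometry for each channel that has $\beta=0$. Put $p=\dim\mathcal B$. Appendix A shows that

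$$d=(m^2-1)k^4,\qquad p\le m^2(k^2-1)^2+k^2-2.$$

Since $m\ge k$,

$$d-p-2(k^2-1)\ge m^2(2k^2-1)-k^4-3k^2+4\ge(k^2-2)^2\ge1.\tag{17}$$

Suppose $\beta(W)$ is small. Remove from each $W_a$ its component along a minimizing matrix $y$. This gives $W'=W+O(\beta)$. The isometry $W'(W'^\dagger W')^{-1/2}$ is within $C\beta$ of $W$, and its matrices span a proper subspace. Thus, up to a unitary on the environment, $W$ is within $C\beta(W)$ of $\mathcal B$.

Consider the generators with $t<\beta\le2t$, where $t\ge n^{-1/2}$. Up to such unitaries, they lie in $Ct^{-p}$ balls of radius $Ct$. Within each ball, select one of these generators for each source. They are mixing, so the selected set has dimension at most $d$. By (S1), its complexity is bounded independently of $t$ and of the ball. It is therefore covered by $C(t\sqrt n)^d$ balls of radius $n^{-1/2}$. By item 4 of Lemma 2 and (17), the total contribution to $S_n$ is at most

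$$Ct^{-p}(t\sqrt n)^dt^{-2(k^2-1)}\le Ctn^{d/2}.$$

By item 3, the generators with $\beta\le2n^{-1/2}$ contribute at most $Cn^{(p+k^2-1)/2}=o(n^{d/2})$. Summation over dyadic $t$ shows that $\mathcal G'=\{\beta\ge t_0\}$ works for small $t_0$.

*Case (D).* Put $h=(m-1)k^2$. We use the following facts of invariant theory [28]. The polynomials in $(W_1,\dots,W_m)$ that are invariant under simultaneous conjugation form a finitely generated graded domain $\mathcal R$ of Krull dimension $h+1$. The equivariant polynomial maps into $k\times k$ matrices form a finitely generated graded $\mathcal R$-module.

Appendix B gives a nonzero homogeneous $f_0\in\mathcal R$ of positive degree such that $f_0(W)\ne0$ implies mixing. It also shows $d\ge2h$. Extend $f_0$ to a homogeneous system of parameters $f=(f_0,\dots,f_h)$. The module then has finitely many homogeneous generators $M_1=I,M_2,\dots$ over $\mathbb C[f]$.

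Each $W_aM_l$ is a fixed homogeneous $\mathbb C[f]$-linear combination of these generators. Iterating these relations $n$ times gives

$$W^{(n)}=\sum_{l,\alpha}f(W)^\alpha\,x_{l,\alpha}\otimes M_l(W),\qquad\sum_i\alpha_i\deg f_i+\deg M_l=n.\tag{18}$$

The $n$-letter vectors $x_{l,\alpha}$ do not depend on $W$, and $\|x_{l,\alpha}\|\le C^n$.

Fix $\gamma>0$. Split (18) as $F_1+F_2$, where $F_1$ contains the terms with $\alpha_0<\gamma n$. For large $n$ there are at most $C\gamma n^h$ such terms. Let $\Pi$ project onto the span of their vectors. If $W$ is an isometry with $|f_0(W)|<t_0<1$, then $\|F_2\|\le C^nt_0^{\gamma n}$. This is at most $m^{-n}$ when $t_0$ is small. Then $\|F_1\|\le2$, and

$$\rho^n\le8k\Pi+2km^{-2n}I.$$

The right side has trace at most $C\gamma n^h+o(1)$. Hence $\mathcal G'=\{|f_0|\ge t_0\}$ works for small $\gamma$. Keeping all terms of (18) gives $S_n(\mathcal S)\le Cn^h$, so $d=2h$ by Theorem 2.

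This proves (16) in all four cases. By (15), (16), and Theorem 2, $C_J$ is finite. Letting $\epsilon\to0$ gives $\limsup_n(2\pi/n)^{d/2}S_n(\mathcal S)\le C_J$. Together with Theorem 2, this is (3). ∎

## VI. Proofs of the Lower Bounds

*Proof of Theorem 2:* Fix $\theta_0\in\Theta$ and $\epsilon>0$. By Lemma 3, there are Hermitian block statistics $X$ with mean $\sqrt n\,\mu(\theta)$ and limiting covariance $Z(\theta)$, and a real matrix $V$, such that

$$\partial\mu(\theta_0)=I,\qquad Z(\theta_0)<V,\qquad(\det V)^{-1/2}\ge(1-\epsilon)j(\theta_0).$$

We measure $X$ with a pointer, in the manner of Arthurs and Kelly [29]. Let $\mathsf Q,\mathsf P$ be the position and momentum on $L^2(\mathbb R^d)$. Prepare a centered Gaussian state $\sigma$, apply $e^{-iX\cdot\mathsf P}$, and measure $\mathsf Q$. We have

$$e^{iX\cdot\mathsf P}e^{iw\cdot\mathsf Q}e^{-iX\cdot\mathsf P}=e^{iX\cdot\mathsf P}e^{-iX\cdot(\mathsf P-w)}e^{iw\cdot\mathsf Q}.$$

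By (9) and bounded convergence, the characteristic function of the outcome minus $\sqrt n\,\mu(\theta)$ tends to

$$\exp\big(-\tfrac12w^t\operatorname{Re}Z(\theta)w\big)\,\operatorname{tr}\sigma\exp\big(iw\cdot(\mathsf Q+\operatorname{Im}Z(\theta)\mathsf P)\big).\tag{19}$$

The components of $\mathsf R=\mathsf Q+\operatorname{Im}Z(\theta_0)\mathsf P$ have commutator matrix $-2i\operatorname{Im}Z(\theta_0)$. In the basis $(\mathsf R,\mathsf P)$, give $\sigma$ the covariance $\operatorname{diag}(V-\operatorname{Re}Z(\theta_0),\lambda I)$. The uncertainty matrix has diagonal blocks $V-Z(\theta_0)>0$ and $\lambda I$. It is positive for large $\lambda$, so this Gaussian state exists.

Then (19) is a normal law whose covariance is continuous in $\theta$ and equals $V$ at $\theta_0$. Apply the local inverse of $\mu$ to the outcome divided by $\sqrt n$. On every sufficiently small cube around $\theta_0$, this gives an estimator such that $\sqrt n(\hat\theta-\theta)$ is asymptotically normal and centered. Its limiting density at zero is at least $(1-2\epsilon)(2\pi)^{-d/2}j(\theta_0)$.

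Let $C'<C_J$. By Lebesgue's differentiation theorem and Vitali's covering theorem, there are finitely many disjoint closed cubes $\mathsf C_i$ of this kind, with centers $\theta_i$, such that $\sum_ij(\theta_i)|\mathsf C_i|>C'$.

Use the first $\lfloor\sqrt n\rfloor$ letters to select a cube. An informationally complete measurement on blocks of length $L_0$ does this consistently, by mixing. Apply the estimator of the selected cube to the other letters. The probability of joint success is at least that of the correct estimator, minus the probability of a wrong selection.

Let $\mathsf M(i,\cdot)$ be the resulting measurement. Let $b_\theta$ be the ball of radius $\delta/\sqrt n$ around $\theta$, and $|b|$ its volume. If $\Omega$ dominates the model, Fubini's theorem gives

$$\sum_i\int_{\mathsf C_i}\operatorname{tr}\big(\rho_\theta^n\mathsf M(i,b_\theta)\big)\,d\theta\le|b|\operatorname{tr}\Omega.$$

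Apply Fatou's lemma as $n\to\infty$, and then let $\delta\to0$. We obtain $\liminf_n(2\pi/n)^{d/2}S_n\ge(1-2\epsilon)C'$. ∎

*Proof of Theorem 3:* Let the memory consist of $d-1$ qubits. At each step, with probability $\gamma$, the qubits are measured in the standard basis, the result is emitted, and they are reset to $|0\rangle$. Otherwise a blank is emitted and qubit $i$ is rotated by an angle $\alpha_i\in[0,\pi/2]$. With $\gamma\in[0,1]$, this is a compact semialgebraic model. It is mixing for $\gamma>0$, and $\gamma=0$ gives only the blank source.

Between resets the output consists of independent cycles. A cycle has $g$ blanks with probability $\gamma(1-\gamma)^g$, followed by a letter made of independent bits with means $\sin^2g\alpha_i$. For $0<\gamma<1$ the source determines all parameters, so the dimension is $d$.

Take $\gamma=1/t$, and let each $\alpha_i$ be a multiple of $1/t$ in $(0,a]$, where $a$ is a small constant. For $1/t\le b\le2a$, the integers $g$ with $|\sin gb|\le a$ form runs of length at most $Ca/b+1$ around the multiples of $\pi/b$. Summing the geometric weights shows that they have probability at most $Ca$. Now

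$$\sin^2g\alpha-\sin^2g\alpha'=\sin g(\alpha-\alpha')\,\sin g(\alpha+\alpha').$$

So for two distinct grid points, some bit has means differing by at least $a^2$ with probability at least $1/2$. Their cycle distributions have Hellinger affinity at most $1-c$, with $c>0$ independent of $t$.

By the union bound, maximum likelihood on $C_1\log t$ cycles identifies the grid point with error at most $1/4$. If $t=\lfloor n/(C_2\log n)\rfloor$ with $C_2$ large, these cycles are completed within $n$ letters with probability at least $3/4$. Since $S_n$ is at least the sum of the probabilities of correct identification, $S_n\ge\frac12\lfloor at\rfloor^{d-1}$. ∎

## VII. Concluding Remark

In the four cases of Theorem 1, formula (1) extends to quantum Markov sources with the Fisher information replaced by that of an asymptotically D-optimal measurement. The boundary is negligible for classical memory under the condition in (B). For quantum memory this depends on the model. We have not settled the complete mixed model with $k>m$. Our codes depend on $n$, and we make no claim about their computational cost.

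## Appendix A: Dimensions in Case (C)

The channels $\mathcal F$ from the memory to a letter and the memory form a convex set of dimension $m^2k^4-k^2$. For a Hermitian letter observable $O$, let $\mathcal F_O(\alpha)$ be the partial trace of $(O\otimes I)\mathcal F(\alpha)$ over the letter. The source is described by the numbers $\operatorname{tr}\mathcal F_{O_n}\cdots\mathcal F_{O_1}(\tau)$. This is a linear representation on the real $k^2$-dimensional space of Hermitian matrices.

The representation is minimal if the letter marginal of $\mathcal F(\alpha)$ determines $\alpha$, and if the matrices $\mathcal F_O(\tau)$ span the space. Since $m\ge k$, the first property holds for $\mathcal F(\alpha)=\alpha\otimes I/k$. The second holds for the channel that prepares a maximally entangled state of Schmidt rank $k$. Each property is the nonvanishing of a rational function of $\mathcal F$, so generic channels have both.

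Two minimal representations of the same function are similar [19]. Here the similarity must preserve the trace, and such maps form a group of dimension $k^4-k^2$. The group acts freely on minimal mixing channels. Its elements near the identity preserve complete positivity when the Choi matrix is positive definite. Thus the generic fiber of the rational map $\mathcal F\mapsto\rho^{L_0}$ has dimension $k^4-k^2$, and $d=(m^2-1)k^4$.

If $\beta=0$, the Choi matrix of $\mathcal F$ is supported on $\mathbb C^m\otimes y^\perp$ for some nonzero $y\in\mathbb C^{k^2}$. The cone of nonnegative matrices of this kind has dimension at most $m^2(k^2-1)^2+2(k^2-1)$. It is preserved by $W\mapsto WP$ for $P>0$. The resulting Choi matrix determines $P$, since $(WP)^\dagger WP=P^2$, and then determines the channel. Hence $p+k^2$ is at most the dimension of the cone, as required.

## Appendix B: The Invariant in Case (D)

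Let $W_1$ be diagonal with distinct nonzero entries, and let $W_2$ be the all-ones matrix. The products $W_1^aW_2^{2k-1-a-b}W_1^b$, $0\le a,b<k$, form a basis of the $k\times k$ matrices, by the Vandermonde determinant.

For a general tuple, call these $k^2$ products $U_1,\dots,U_{k^2}$ and put $f_0=\det(\operatorname{tr}U_iU_l)$. This is a nonzero homogeneous invariant. If $f_0(W)\ne0$, the words of length $2k-1$ span all matrices. So $T^{2k-1}$ has a positive definite Choi matrix, the generator is mixing, and $\tau>0$.

Such isometries exist. Indeed, for a tuple with $f_0\ne0$, the map $T^*$ has a positive definite Perron eigenvector. Conjugation by its square root and rescaling turn the tuple into an isometry.

These isometries form an open subset of a manifold of dimension $2mk^2-k^2$. Two mixing generators with $\nu=1$ and $\tau>0$ have the same source only if they differ by a phase and a unitary conjugation of the memory [16]. These operations have $k^2$ parameters. Hence $d\ge2(m-1)k^2$.
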